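# EXACT MINIMAX RISK OF GREEDY SELECTION FOR HIGH-DIMENSIONAL COX MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lin, Cheng and Ing (2023) proved that the Chebyshev greedy algorithm (CGA) attains the rate $(\log p/n)^{1/2}$ in a weakly sparse Cox model, under an eigenvalue condition and further restrictions on the design or the signal. They left open whether this rate is optimal. We show that it holds for every bounded design, and we find the minimax risk with its exact constant. That risk is asymptotically $\eta b_0\{\nu\log(p/\sqrt n)/(2n)\}^{1/2}$, where $\eta$ bounds the covariates, $b_0$ the $l_1$-norm of the coefficients, and $\nu$ the probability of observing a failure. The CGA attains this value under a kurtosis condition that allows arbitrary collinearity. Without the condition, it loses a factor that is smaller than two but can exceed one. A corrected CGA, which uses a computationally expensive pilot estimate, attains the exact value over all bounded designs.

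**Key words and phrases:** Chebyshev greedy algorithm, exact minimax constant, partial likelihood, weak sparsity.

## 1. Introduction

Genomic survival studies record many more covariates than patients, and neighboring probes often carry nearly the same information. Greedy algorithms suit such data because each iteration needs only one gradient and one small refit. Their theory for survival models, however, excludes strong collinearity. Recording one probe twice violates the usual eigenvalue condition, although it leaves the prediction problem unchanged.

Lin, Cheng and Ing (2023), henceforth LCI, studied the CGA in a Cox model whose coefficients lie in an $l_1$-ball. Their Theorem 1 bounds the excess partial likelihood risk after $k$ iterations by $O_p(k^{-1}+k\log p/n)$, uniformly for $k$ up to a multiple of $(n/\log p)^{1/2}$. Besides boundedness and a growth condition on $p$, it requires interior population minimizers in all small submodels, a positive at-risk probability at the end of the study, and a sparse eigenvalue bound. It also requires either a bound on the regressions among covariates or a minimum signal strength. LCI note that the resulting rate need not be minimax for the Cox model.

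Related results do not settle this question. Ing (2020) obtains faster rates for linear regression over smaller sparsity classes, under design conditions. Lin et al. (2023) announce optimal rates for the CGA in generalized linear and quantile regression. The Cox Lasso bounds of Huang et al. (2013) and Kong and Nan (2014) use compatibility-type conditions. The slow-rate bound of Lemler (2016) does not, but it concerns an in-sample divergence for the full likelihood. For least squares, Barron et al. (2008) give design-free rates for greedy algorithms, and Bellec (2019) gives the order $\{\log(p/\sqrt n)/n\}^{1/2}$ for the constrained Lasso. Exact constants are known for the Gaussian sequence model (Donoho and Johnstone (1994)) and for sparse linear regression with isotropic Gaussian design (Su and Candès (2016); Guo et al. (2024)). We know of no such result for the Cox model over an $l_1$-ball.

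We first prove a finite-sample strengthening of the theorem of LCI that keeps only its boundedness assumptions and covers every iteration. We then determine the exact asymptotic minimax risk, and show when the CGA attains it. Two tools make this possible. One compares the empirical and population partial likelihoods with an error of smaller order than the risk. The other bounds the score with the sharp constant, whatever the correlations among the covariates.

Section 2 gives the finite-sample bound, Section 3 the minimax theory, and Section 4 some closing remarks. All proofs are in the Supplementary Material that follows.

Throughout, $Qf$ is the integral of $f$ under a measure $Q$, $P_n$ is the empirical measure, $e_j$ is the $j$th unit vector, and $x_+=\max(x,0)$. We write $x\lesssim y$ if $x$ is at most a universal constant times $y$. We take $p\ge2$ and set
$$r=\frac{\log(2p)}{n},\qquad \omega=\log\frac1r,\qquad L=\log\frac{p}{\sqrt n}.$$

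## 2. The CGA under Arbitrary Bounded Designs

### 2.1. Preliminaries

The failure time $T$ and censoring time $C$ are independent given $Z\in\mathbb R^p$, and $T$ has hazard $\lambda_0(t)\exp(Z'\beta^*)$. We observe $n$ independent copies of $(Z,X,\delta)$, where $X=\min(T,C)$ and $\delta=I(T\le C)$. The study ends at $\tau$, and $\Lambda_0(t)=\int_0^t\lambda_0$ is finite there. Put $Y_i(t)=I(X_i\ge t)$, $N_i(t)=I(X_i\le t,\delta_i=1)$ and $\bar N=n^{-1}\sum_iN_i$. With $S^{(0)}(\beta,t)=P_n\{Y(t)e^{Z'\beta}\}$ and $s^{(0)}=ES^{(0)}$, the negative log-partial likelihood and its population version are
$$l_n(\beta)=P_n\int_0^\tau\{\log S^{(0)}(\beta,t)-Z'\beta\}\,dN(t),\qquad l(\beta)=E\int_0^\tau\{\log s^{(0)}(\beta,t)-Z'\beta\}\,dN(t).$$
As in LCI, the loss is $\mathcal E(\beta)=l(\beta)-l(\beta^*)$ and the parameter space is $\mathcal B=\{\beta:\|\beta\|_1\le b_0\}$.

The CGA starts from $\hat J_0=\emptyset$ and $\hat\beta_0=0$. For $k=1,\dots,p$, it computes
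$$\hat j_k\in\operatorname*{argmax}_{j\notin\hat J_{k-1}}|\nabla_jl_n(\hat\beta_{k-1})|,\qquad \hat J_k=\hat J_{k-1}\cup\{\hat j_k\},\qquad \hat\beta_k\in\operatorname*{argmin}_{\beta\in\mathcal B,\ \operatorname{supp}(\beta)\subseteq\hat J_k}l_n(\beta).\tag{2.1}$$
Our results also hold for any rule that adds the variable with the best refit from a candidate set containing $\hat j_k$. This covers forward regression and the greedier CGA of LCI.

Let $\hat Q_{\beta,t}$ be the probability measure giving $Z_i$ a weight proportional to $Y_i(t)e^{Z_i'\beta}$. Its population version at $\beta^*$ is given by $Q_tf=E\{Y(t)e^{Z'\beta^*}f(Z)\}/s^{(0)}(\beta^*,t)$.

### 2.2. Convergence analysis

We use two conditions.

**(A1)** $\|\beta^*\|_1\le b_0$.

**(A2)** $\|Z\|_\infty\le\eta$ almost surely, and $EN(\tau)\le\nu$, where $0<\nu\le1$.

Both follow from (C1) and (C2) of LCI, because $\nu=1$ is always allowed. A smaller $\nu$ records the effect of censoring. Write $B=\eta b_0$.

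**Theorem 1.** *Assume* (A1), (A2) *and $r\le1/3$. There is a universal constant $c_1$ such that, for every $\epsilon\in(0,1]$,*
$$E\max_{1\le k\le p}\Big\{\mathcal E(\hat\beta_k)-\frac{16B^2}{k}\Big\}_+\le(1+\epsilon)B\sqrt{2\nu r}+c_1\epsilon^{-3}B^2e^{2B}r\omega^3.\tag{2.2}$$

Since $k^{-1}+k\log p/n\ge2(\log p/n)^{1/2}$, Markov's inequality gives, for fixed $B$,
$$\max_{1\le k\le p}\frac{\mathcal E(\hat\beta_k)}{k^{-1}+kn^{-1}\log p}=O_p(1).$$
This is the conclusion of Theorem 1 of LCI, now for all $k$ and without (C3), (C5), (C6), (C7) or the second part of (C1). Their growth condition (C4) is weakened to $r\le1/3$. Moreover, (2.2) has no term that grows with $k$, so the iteration number only needs to be large enough.

## 3. The Exact Minimax Risk and a Corrected Variant of the CGA

In this section, $\eta$, $b_0$ and $\nu$ are fixed, $n\to\infty$, and $p=p_n$ satisfies the following condition.

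**(A3)** $\log p=o(n)$, and $p\ge n^a$ for some fixed $a\in(1/2,1]$.

Let $\mathcal P_n$ consist of all Cox models satisfying (A1) and (A2). The covariate distribution, the baseline hazard and the conditional censoring distribution are otherwise arbitrary. Define
$$\psi_n=B\Big\{\frac{\nu\log(p/\sqrt n)}{2n}\Big\}^{1/2}.$$

### 3.1. Sharp risk bounds for the CGA

Let $\xi=\int_0^\tau(Z-Q_tZ)\,dN(t)$ be the population Schoenfeld residual. Fix a sequence $\kappa_n\ge4/\nu$ with $\kappa_n\sqrt r\to0$, and let $\mathcal P_n^*$ be the subclass of $\mathcal P_n$ satisfying the next condition.

**(A4)** $E(h'\xi)^4\le\kappa_n\{E(h'\xi)^2\}^2$ for all $h\in\mathbb R^p$.

Condition (A4) involves no eigenvalues. For example, suppose that $P(C\ge\tau\mid Z)$ and $\Lambda_0(\tau)$ are bounded away from zero and that $\Lambda_0(\tau)$ is bounded. Then $EN(\tau)$ is bounded away from zero, and the density of $Q_t$ relative to the law of $Z$ lies between two positive constants. Hence (A4) holds with a constant $\kappa_n$ if the variables $h'Z$ have uniformly bounded kurtosis. This includes all linear transforms, singular or not, of independent variables with bounded kurtosis.

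**Theorem 2.** *Assume* (A3). *With the infimum taken over all $\mathbb R^p$-valued estimators,*
$$\liminf_{n\to\infty}\ \psi_n^{-1}\inf_{\hat\beta}\sup_{\mathcal P_n^*}E\,\mathcal E(\hat\beta)\ge1.$$

The function $\chi(x)=1+\coth x-1/x$ increases from one to two on $(0,\infty)$. It describes the price of dropping (A4).

**Theorem 3.** *Assume* (A3). *Let $k_n\sqrt r\to\infty$, and let $k\in[k_n,p]$ be a possibly data-dependent iteration number.*

*(i) The CGA is asymptotically exactly minimax over $\mathcal P_n^*$:*
$$\sup_{\mathcal P_n^*}E\,\mathcal E(\hat\beta_k)=\{1+o(1)\}\psi_n.$$

*(ii) Over the full class, $\sup_{\mathcal P_n}E\,\mathcal E(\hat\beta_k)\le\{\chi(2B)+o(1)\}\psi_n$.*

*(iii) If $\log p/\log n\to\infty$, then $\sup_{\mathcal P_n}E\,\mathcal E(\hat\beta_k)\ge\{\chi(B)-o(1)\}\psi_n$.*

Part (iii) shows that (A4) cannot simply be deleted from (i). In the example behind it, the CGA spends its $l_1$ budget on noise and overlooks a rare high-risk group, on which the loss is not quadratic.

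### 3.2. Exact minimaxity over all bounded designs

Large errors on rare groups can be detected with cubic test functions. Put $g_h(z,t)=h'(z-\hat Q_{0,t}Z)$, and define
$$\|h\|_n^4=\int_0^\tau\hat Q_{0,t}g_h^4\,d\bar N(t),\qquad \Psi(\beta,h)=\frac1n\sum_{i=1}^n\int_0^\tau\{g_h^3(Z_i,t)-\hat Q_{\beta,t}g_h^3\}\,dN_i(t).$$
With $c_0=e^{-4B}/3$, let the pilot estimate $\tilde\beta$ minimize over $\mathcal B$ the criterion
$$\Delta(\beta)=\max_{\|h\|_1\le2b_0}\{\Psi(\beta,h)-c_0\|h\|_n^4\}.$$
The corrected CGA applies (2.1) to the convex function $l_n(\beta)+\omega\|\beta-\tilde\beta\|_n^4$ in place of $l_n$. Denote its iterates by $\check\beta_k$.

**Theorem 4.** *Assume* (A3), *and let $\omega^2r^{-1/2}\le k\le p$. Then $\sup_{\mathcal P_n}E\,\mathcal E(\check\beta_k)=\{1+o(1)\}\psi_n$, and*
$$\inf_{\hat\beta}\sup_{\mathcal P_n}E\,\mathcal E(\hat\beta)=\{1+o(1)\}\,\eta b_0\Big\{\frac{\nu\log(p/\sqrt n)}{2n}\Big\}^{1/2}.$$

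The pilot requires a nonconvex optimization, and we do not claim that it can be computed in polynomial time. Its role is to identify the minimax risk over $\mathcal P_n$.

## 4. Conclusion

The rate found by LCI is minimax for the Cox model, and it needs no condition on the correlations, the signal strength or the at-risk probability. The exact minimax risk is $\psi_n$. The unmodified CGA attains it under a kurtosis condition, and comes within a factor of two of it over all bounded designs.

Like the algorithm of LCI, these procedures use the radius $b_0$, and we have not addressed adaptation to it. We also leave open the exact worst-case constant of the unmodified CGA over $\mathcal P_n$, and whether a polynomial-time method attains $\psi_n$ on that class.

## Supplementary Material

### S1. Notation and elementary bounds

Rescale so that $\eta=1$ and $b_0=B$. Put $\mathcal H=\mathcal B-\beta^*$, $s_t=s^{(0)}(\beta^*,t)$, $S_t=S^{(0)}(\beta^*,t)$, $\hat Q_t=\hat Q_{\beta^*,t}$ and $d\hat\Lambda=d\bar N/S_t$. Time integrals run over $[0,\tau]$. Let $\phi(u)=e^u-1-u$. For a law $Q$ on $[-1,1]^p$ and $g=Z'h$, define
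$$K_Q(h)=\log Qe^g-Qg=\min_cQ\phi(g-c),$$
where the minimum is attained at $c=\log Qe^g$. With $U=-\nabla l_n(\beta^*)$ and
$$D(h)=\int K_{Q_t}(h)s_t\,d\Lambda_0,\qquad D_n(h)=\int K_{\hat Q_t}(h)\,d\bar N,$$
direct substitution gives
$$\mathcal E(\beta^*+h)=D(h),\qquad l_n(\beta^*+h)-l_n(\beta^*)=D_n(h)-U'h.\tag{S.1}$$

Let $h\in\mathcal H$, so that $|g|\le2B$, and put $\Phi(\alpha)=K_Q(\alpha h)$ for $\alpha\in[0,1]$. Then $\Phi''$ and $\Phi'''$ are the second and third central moments of $g$ under the law proportional to $e^{\alpha g}dQ$. Thus $0\le K_Q(h)\le2B^2$ and $|\Phi'''|\le4B\Phi''$, a self-concordance bound as in Bach (2010). Hence $e^{4B\alpha}\Phi''(\alpha)$ is nondecreasing. Applying the monotone form of l'Hôpital's rule twice shows that $\Phi(\alpha)/\phi(-4B\alpha)$ is nondecreasing. Therefore,
$$K_Q(\alpha h)\le\frac{\phi(-4B\alpha)}{\phi(-4B)}K_Q(h),\qquad \operatorname{var}_Q(g)\le c_BK_Q(h),\qquad c_B=\frac{16B^2}{\phi(-4B)}.\tag{S.2}$$
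The tilted law has density at most $e^{4B}$, so $|\Phi'''|\le8e^{4B}Q|g-Qg|^3$. Taylor's formula gives $\Phi(\alpha)\le\alpha^2\Phi(1)+\sup|\Phi'''|/3$. Using (S.2) and $|u|^3\le\epsilon'u^2+u^4/\epsilon'$ with a small $\epsilon'$, we obtain, for every $\epsilon>0$,
$$K_Q(\alpha h)\le(\alpha^2+\epsilon)K_Q(h)+c_{B,\epsilon}\,Q(g-Qg)^4.\tag{S.3}$$

Let $\sigma_1<\dots<\sigma_d$ be the observed failure times in $[0,\tau]$, and put $\sigma_m=\infty$ for $m>d$. Let $\mathcal G_m$ be generated by all $(Z_i,C_i)$, the times $\sigma_1,\dots,\sigma_m$, and the labels of the first $m-1$ failures. On $\{m\le d\}\in\mathcal G_m$, the covariate $Z_{(m)}$ of the $m$th failure has conditional law $\hat Q_{\sigma_m}$. Hence
$$nU=\sum_{m=1}^n\xi_m,\qquad \xi_m=I(m\le d)(Z_{(m)}-\hat Q_{\sigma_m}Z),$$
is a sum of martingale differences. Hoeffding's lemma gives $E\exp(\theta n\|U\|_\infty-\theta^2d/2)\le2p$ for all $\theta>0$ (compare Huang et al. (2013)). Since $d\le n$, it follows that $P(\|U\|_\infty>x)\le2pe^{-nx^2/2}$. Jensen's inequality with $Ed\le\nu n$, and integration of this tail, yield
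$$EU=0,\qquad E\|U\|_\infty\le\sqrt{2\nu r},\qquad E\|U\|_\infty^2\le4r.\tag{S.4}$$

Finally, second-order expansions show that, for $0\le x\le\epsilon/2\le1/2$,
$$e^{-(1+\epsilon)x}-1+x\le0,\qquad e^x-1-(1+\epsilon)x\le0.\tag{S.5}$$

### S2. Proof of Theorem 1

The first lemma is the standard Frank–Wolfe argument; see Jaggi (2013).

**Lemma 1.** *Let $f$ be convex, with $v'\nabla^2f\,v\le H\|v\|_1^2$ on $\mathcal B$ for all $v$. The iterates of* (2.1), *applied to $f$, satisfy $f(\hat\beta_k)-\min_{\mathcal B}f\le8HB^2/(k+2)$ for $k\ge1$.*

*Proof.* Denote the left side by $a_k$. A vertex $v$ of $\mathcal B$ minimizing $\nabla f(\hat\beta_k)'v$ can be chosen with support in $\hat J_k\cup\{\hat j_{k+1}\}$. By convexity, $\nabla f(\hat\beta_k)'(v-\hat\beta_k)\le-a_k$. The segment from $\hat\beta_k$ to $v$ is feasible for the next refit, so
$$a_{k+1}\le(1-\gamma)a_k+2HB^2\gamma^2,\qquad 0\le\gamma\le1.$$
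This inequality persists if a variable with a better refit is chosen. Take $\gamma=2/(k+2)$ and use induction. ∎

For $f=l_n$ we may take $H=1$, because $\operatorname{var}_Q(Z'v)\le\|v\|_1^2$.

The next lemma is a variant of the optimistic bounds of Srebro, Sridharan and Tewari (2010). Its proof applies Maurey's sampling argument, as used by Schapire et al. (1998), at each level of the function. Haviv and Regev (2016) use a related multilevel argument.

**Lemma 2.** *Let $z\in[-1,1]^{p+1}$ be a function of one observation. Let $F(\cdot,u)\ge0$ be a function of that observation which is $1$-Lipschitz in $u$ and vanishes at $u=0$. Put $F_\theta=F(\cdot,z'\theta)$. If $(P_1,P_2)$ is $(P,P_n)$ or $(P_n,P)$, then for $\epsilon\in(0,1]$ and $r\le1/3$,*
$$E\sup_{\|\theta\|_1\le A}\{P_1F_\theta^2-(1+\epsilon)P_2F_\theta^2\}\lesssim\epsilon^{-3}A^2r\omega^2.$$

*Proof.* By scaling, take $A=1$, so that $F_\theta\le1$. For a fixed event $G$, (S.5) and the binomial moment generating function give
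$$E\exp[(n\epsilon/2)\{P_1G-(1+\epsilon)P_2G\}]\le1.$$
The maximum of $P_1G-(1+\epsilon)P_2G$ over $M$ fixed events therefore has mean at most $2\log M/(n\epsilon)$.

Fix $x\in(0,1]$ and put $m=\lceil2\log(2/r)/(\epsilon x)^2\rceil$. Let $\bar\theta$ be the average of $m$ independent vectors from $\{0,\pm e_1,\dots,\pm e_{p+1}\}$, each with mean $\theta$. It lies in a fixed set of at most $(2p)^{2m}$ points. By Hoeffding's inequality, $|z'(\bar\theta-\theta)|>\epsilon x$ has probability at most $r$. Thus, for every observation,
$$I\{F_\theta>(1+2\epsilon)x\}-r\le\Pr\nolimits_{\bar\theta}\{F_{\bar\theta}>(1+\epsilon)x\}\le I(F_\theta>x)+r.$$
Consequently,
$$\sup_\theta\big[P_1\{F_\theta>(1+2\epsilon)x\}-(1+\epsilon)P_2(F_\theta>x)\big]$$
has mean at most $3r+4mr/\epsilon\lesssim r\omega/(\epsilon^3x^2)$. It is also at most one, and we use that bound for $x\le\sqrt r$. Integrating against $2x\,dx$ on $(0,1]$ proves the claim with $(1+\epsilon)(1+2\epsilon)^2\le1+17\epsilon$ in place of $1+\epsilon$. Now replace $\epsilon$ by $\epsilon/17$. ∎

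**Lemma 3.** *For $\epsilon\in(0,1]$ and $r\le1/3$, there is a random variable $W_\epsilon\ge0$ with $EW_\epsilon\lesssim\epsilon^{-3}B^2e^{2B}r\omega^3$ such that, for all $h\in\mathcal H$,*
$$D(h)\le(1+\epsilon)D_n(h)+W_\epsilon,\qquad D_n(h)\le(1+\epsilon)D(h)+W_\epsilon.$$

*Proof.* Put $w_t=Y(t)e^{Z'\beta^*}$, and
$$G(h,t)=\min_cP\{w_t\phi(g-c)\},\qquad G_n(h,t)=\min_cP_n\{w_t\phi(g-c)\}.$$
Then $D=\int G\,d\Lambda_0$ and $D_n=\int G_n\,d\hat\Lambda$, while $G\le2B^2s_t$ and $G_n\le2B^2S_t$. We compare both $D$ and $D_n$ with $D^\circ=\int G_n\,d\Lambda_0$.

*Step 1: $D$ and $D^\circ$.* Fix $t$ with $y_t=P(X\ge t)>0$; at other times both integrands vanish almost surely. Put $H=4e^{2B}s_t/y_t$. Since $s_t\ge e^{-B}y_t$, we have $w_t\le H$. Define
$$F(\cdot,u)=\big[H^{-1}w_t\,\phi\big(\min\{u,\log(H/w_t)\}\big)\big]^{1/2},$$
with $F=0$ when $w_t=0$. This function is $1$-Lipschitz in $u$, because $\phi'(u)^2\le2\max(1,e^u)\phi(u)$. We use Lemma 2 with $z=(Z,-1)$, $\theta=(h,c)$ and $A=4B$. Note that $HF_\theta^2=w_t\phi(g-c)$ whenever $w_te^{g-c}\le H$.

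The population minimizer $c$ satisfies $e^{-c}\le e^Bs_t/y_t$, and so $w_te^{g-c}\le H$. For this $c$,
$$G_n-(1+\epsilon)G\le H\{P_nF_\theta^2-(1+\epsilon)PF_\theta^2\}.$$
The empirical minimizer satisfies $e^{-c}\le e^BS_t/P_nY(t)$. It therefore also gives $w_te^{g-c}\le H$ on the event $\{S_t\le2s_t,\ P_nY(t)\ge y_t/2\}$. On that event, for this $c$,
$$G-(1+\epsilon)G_n\le H\{PF_\theta^2-(1+\epsilon)P_nF_\theta^2\}.$$
By Chebyshev's inequality, the event fails with probability at most $e^B/(ns_t)+4/(ny_t)\le5e^{2B}r/y_t$. On its complement we use $G\le2B^2s_t$.

It follows that the suprema over $h$ of $G-(1+\epsilon)G_n$ and of $G_n-(1+\epsilon)G$ both have mean at most $B^2s_t\min(2,R/y_t)$, where $R\lesssim\epsilon^{-3}e^{2B}r\omega^2$. Since $P(y_X\le u)\le u$,
$$\int\min(2,R/y_t)s_t\,d\Lambda_0\le E\min(2,R/y_X)\le\int_0^1\min(2,R/u)\,du\le2r+R\omega.$$
This gives both comparisons between $D$ and $D^\circ$, with an error of the required order.

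*Step 2: $D^\circ$ and $D_n$.* For $u>0$, put $v=\max(u,e^{-B}/n)$ and
$$V(u)=\sup_{t\le\tau}\int_0^tI(S_x\ge v)\{d\Lambda_0(x)-(1+\epsilon)\,d\hat\Lambda(x)\}.$$
The process $\hat\Lambda$ has jumps of size $1/(nS_t)$ at rate $nS_t\lambda_0(t)$. Take $\theta=\epsilon nv/2$. By (S.5) with $x=\theta/(nS_t)$, the exponential of $\theta$ times the integral above is a supermartingale. Hence $P\{V(u)>x\}\le e^{-\theta x}$, and $EV(u)\le2/(\epsilon nv)$.

The function $G_n(h,\cdot)$ is nonincreasing and left-continuous. Thus $\{t:G_n(h,t)>2B^2u\}$ is either empty or an interval $[0,t_1]$ on which $S_t\ge v$. It is empty for $u\ge e^B$. Integrating over these level sets gives
$$E\sup_h\{D^\circ-(1+\epsilon)D_n\}\le2B^2\int_0^{e^B}EV(u)\,du\le\frac{4B^2(1+2B+\log n)}{\epsilon n}\lesssim\frac{B^2e^{2B}r\omega}{\epsilon}.$$
Here we used $\log n=\omega+\log\log(2p)$. Exchanging $\Lambda_0$ and $\hat\Lambda$, and using the second inequality in (S.5), gives the reverse comparison. Combining the two steps, with $\epsilon/3$ in place of $\epsilon$, finishes the proof. ∎

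*Proof of Theorem 1.* By Lemma 1 and (S.1), for every $k$,
$$D_n(\hat\beta_k-\beta^*)\le B\|U\|_\infty-U'\beta^*+8B^2/k.$$
Lemma 3 then bounds the maximum in (2.2) by the nonnegative variable $(1+\epsilon)(B\|U\|_\infty-U'\beta^*)+W_\epsilon$. Take expectations and use (S.4). ∎

### S3. A sharp bound for the score

From now on, (A3) holds and we consider an arbitrary sequence of models in $\mathcal P_n$, which makes the conclusions uniform. Note that $\psi_n\asymp\sqrt r$, so $EW_\epsilon=o(\psi_n)$ for fixed $\epsilon$.

The next lemma replaces $\log p$ by $L$. Its proof adapts the freezing of constraints in the random walk of Lovett and Meka (2015) to the score martingale.

**Lemma 4.** *For fixed $\epsilon>0$, the variable $V_\epsilon=\sup_{h\in\mathcal H}\{U'h-\epsilon D_n(h)\}$ satisfies $EV_\epsilon\le\{2+o(1)\}\psi_n$.*

*Proof.* If $\log p/\log n\to\infty$, this follows from (S.4). Passing to subsequences, we may therefore assume $L\asymp\log n$. Fix $\gamma\in(0,1)$, and put $x=(1+\gamma)\sqrt{2\nu nL}$ and $u=\sqrt n/\log n$.

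Let $\Sigma_m=\operatorname{cov}(\xi_m\mid\mathcal G_m)$, whose diagonal entries are at most $I(m\le d)$. Put $\zeta_m=(\Sigma_m^{1/2})^+\xi_m$, where the superscript denotes the pseudoinverse. Then $\xi_m=\Sigma_m^{1/2}\zeta_m$, and the conditional covariance of $\zeta_m$ is at most the identity.

We split $\xi_m$ recursively into three martingale differences. Let $I_m$ be the set of indices $j$ for which $|\sum_{i\le m'}\xi^{(1)}_{ij}|\ge x$ for some $m'<m$. Let $\Pi_m$ be the orthogonal projection onto the span of $\{\Sigma_m^{1/2}e_j:j\in I_m\}$, and put $A_m=\{\|\Pi_m\zeta_m\|_2\le u\}$. Writing $[\,\cdot\,]^\circ$ for centering given $\mathcal G_m$, set
$$\xi_m^{(1)}=[\Sigma_m^{1/2}(\zeta_m-\Pi_m\zeta_m)I(A_m)]^\circ,\quad \xi_m^{(2)}=[\Sigma_m^{1/2}\Pi_m\zeta_mI(A_m)]^\circ,\quad \xi_m^{(3)}=[\xi_mI(A_m^c)]^\circ.$$
Then $U=U^{(1)}+U^{(2)}+U^{(3)}$, where $U^{(i)}=n^{-1}\sum_m\xi_m^{(i)}$, and
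$$E(\|\Pi_m\zeta_m\|_2^2\mid\mathcal G_m)\le|I_m|.\tag{S.6}$$

*The first part.* Each coordinate of $\xi_m^{(1)}$ is bounded by $b=4+2u$ and has conditional variance at most $I(m\le d)$. The coordinates in $I_m$ vanish. Therefore $\|U^{(1)}\|_\infty\le(x+b)/n$. Since $EU^{(1)}=0$,
$$E\sup_{h\in\mathcal H}h'U^{(1)}\le B(x+b)/n=\{2(1+\gamma)+o(1)\}\psi_n.$$

We next bound the number of frozen coordinates. By Freedman (1975), a martingale with increments bounded by $b$ reaches $x$ in absolute value, while its predictable variation is at most $v$, with probability at most $2\exp\{-x^2/(2v+2bx/3)\}$. Take $v=(1+\gamma)\nu n$. Then $x^2/(2v)=(1+\gamma)L$ and $bx=o(v)$, while $P(d>v)\le e^{-2n\gamma^2\nu^2}$. Hence, for large $n$,
$$E|I_{n+1}|\le2pe^{-(1+\gamma/2)L}+pe^{-2n\gamma^2\nu^2}=O(n^{1/2-c}),\qquad c=\gamma(a-1/2)/2.\tag{S.7}$$

*The second part.* Put $\Gamma_m=\sum_{i\le m}\Sigma_i$, which is $\mathcal G_m$-measurable. On its range, define
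$$|y|_m^2=y'\Gamma_m^+y=\sup_h(2y'h-h'\Gamma_mh).$$
This quantity is nonincreasing in $m$. Also, $S_t\operatorname{var}_{\hat Q_t}(g)=\min_cP_n\{w_t(g-c)^2\}$ is nonincreasing in $t$ for every $h$. Thus $S_{\sigma_i}\Sigma_i\succeq S_{\sigma_m}\Sigma_m$ for $i\le m\le d$, and so
$$\Sigma_m\preceq q_m\Gamma_m,\qquad q_m=\frac{S_{\sigma_m}^{-1}}{\sum_{i\le m}S_{\sigma_i}^{-1}}.$$
Set $q_m=0$ for $m>d$. For $2\le m\le d$, the number $q_m$ is at most the increment of $\log\sum_{i\le m}S_{\sigma_i}^{-1}$. Since $e^{-B}/n\le S_{\sigma_i}\le e^B$, we obtain $\sum_mq_m\le1+2B+2\log n$.

The martingale $M_m=\sum_{i\le m}\xi_i^{(2)}$ lies in the range of $\Gamma_m$. By (S.6),
$$E(|M_m|_m^2\mid\mathcal G_m)\le|M_{m-1}|_{m-1}^2+q_m|I_m|.$$
Together with (S.7), this gives $E|M_n|_n^2=O(n^{1/2-c}\log n)$. By (S.2), $h'\Gamma_nh\le c_BnD_n(h)$ on $\mathcal H$. Therefore
$$E\sup_{h\in\mathcal H}\{h'U^{(2)}-\epsilon D_n(h)\}\le\frac{c_BE|M_n|_n^2}{4\epsilon n}=o(\psi_n).$$

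*The third part.* By (S.6), (S.7) and Markov's inequality,
$$E\|U^{(3)}\|_\infty\le\frac4n\sum_mP(A_m^c)\le\frac{4E|I_{n+1}|}{u^2}=o(\psi_n).$$
Add the three contributions and let $\gamma\downarrow0$. ∎

**Lemma 5.** *Fix $\alpha,\rho\in(0,1)$. Suppose that a random $\hat h\in\mathcal H$ satisfies*
$$l_n(\beta^*+\hat h)\le l_n(\beta^*+\alpha\hat h)+R,\qquad ER=o(\psi_n),\tag{S.8}$$
*and that $ED_n(\alpha\hat h)\le\rho ED_n(\hat h)+o(\psi_n)$. Then $\limsup ED(\hat h)/\psi_n\le2(1-\alpha)/(1-\rho)$.*

*Proof.* By (S.1) and (S.8),
$$D_n(\hat h)-D_n(\alpha\hat h)\le(1-\alpha)U'\hat h+R\le(1-\alpha)V_\epsilon+\epsilon D_n(\hat h)+R.$$
Lemma 4 gives $(1-\rho-\epsilon)ED_n(\hat h)\le\{2(1-\alpha)+o(1)\}\psi_n$. Apply Lemma 3 and let $\epsilon\downarrow0$. ∎

### S4. Proof of Theorem 2

We use spikes just below the detection threshold, as in Donoho and Johnstone (1994), arranged in blocks as in Su and Candès (2016). Fix $\epsilon\in(0,1)$ and $\nu_0\in(3\nu/4,\nu)$. Let the covariates be independent symmetric signs, let $C=\tau$, and take a constant baseline hazard with $1-e^{-\Lambda_0(\tau)}=\nu_0$. Put
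$$b=\{2(1-\epsilon)L/(\nu n)\}^{1/2},\qquad M=\lfloor B/b\rfloor,\qquad q=\lfloor p/M\rfloor.$$
Since $M=o(\sqrt n)$, we have $q\ge e^L$ for large $n$. Take $M$ disjoint blocks of $q$ coordinates. Independently in each block, set one uniformly chosen coefficient equal to $b$. All other coefficients are zero.

*Reduction to squared error.* We have $\|\beta^*\|_2^2=Mb^2\sim Bb\to0$, so the bounded variable $Z'\beta^*$ tends to zero in $L_2$. Hence $EN(\tau)\to\nu_0$. The density of $Q_t$ relative to the law of $Z$ is proportional to $\exp\{Z'\beta^*-\Lambda_0(t)e^{Z'\beta^*}\}$, and it tends to one in $L_2$. The Cauchy–Schwarz and Khintchine inequalities then give, uniformly in $t$, $h$ and $\beta^*$,
$$\operatorname{var}_{Q_t}(g)=\{1+o(1)\}\|h\|_2^2,\qquad Q_t(g-Q_tg)^4\le\{3+o(1)\}\|h\|_2^4.$$
Since $3/\nu_0<4/\nu$, these models belong to $\mathcal P_n^*$ for large $n$.

The inequality $e^u\ge1+u+u^2/2+u^3/6$ now gives $K_{Q_t}(h)\ge\{1/2-o(1)\}\|h\|_2^2$ for $\|h\|_2^2\le4Mb^2$. Moreover, $K_{Q_t}$ is nondecreasing along rays. Let $\Pi$ be the projection onto the Euclidean ball of radius $\sqrt Mb$ about zero. For every $\beta\in\mathbb R^p$, it follows that
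$$\mathcal E(\beta)\ge\{\nu_0/2-o(1)\}\min(\|\beta-\beta^*\|_2^2,4Mb^2)\ge\{\nu_0/2-o(1)\}\|\Pi\beta-\beta^*\|_2^2.\tag{S.9}$$

*The Bayes risk in one block.* Reveal all other blocks, which can only reduce the risk. Let $\mathbb P_j$ be the law of the sample when the spike is at $j$, let $\mathbb P_0$ be the law with this spike removed, and put $R_j=d\mathbb P_j/d\mathbb P_0$. Under $\mathbb P_j$, with $A_i=\Lambda_0(X_i)e^{Z_i'\beta^*}$,
$$\log R_j=\sum_{i=1}^n\{bZ_{ij}(\delta_i-A_i)+A_i\phi(-bZ_{ij})\}.$$
The $A_i$ are bounded, $E(\delta_i-A_i\mid Z_i)=0$, and $EA_i\le\nu$. The sum thus has mean at most $n\nu\phi(b)=\{1-\epsilon+o(1)\}L$ and variance $O(L)$. With $\Gamma=e^{(1-\epsilon/2)L}$, Chebyshev's inequality gives $\mathbb P_j(R_j>\Gamma)=o(1)$ uniformly.

The posterior probabilities are $\pi_j=R_j/\sum_iR_i$, and the Bayes squared error in the block is $b^2(1-E\sum_j\pi_j^2)$. Furthermore,
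$$E\sum_j\pi_j^2=\frac1q\sum_j\mathbb P_j\pi_j\le\frac1q\sum_j\{\Gamma\,\mathbb P_0\pi_j+\mathbb P_j(R_j>\Gamma)\}=\frac\Gamma q+o(1)=o(1).$$
Summing over the blocks and using (S.9), the minimax risk is at least
$$\{\nu_0/2-o(1)\}Bb=\{(\nu_0/\nu)\sqrt{1-\epsilon}-o(1)\}\psi_n.$$
Let $\epsilon\downarrow0$ and $\nu_0\uparrow\nu$. ∎

### S5. Proof of Theorem 3

Put $\hat h=\hat\beta_k-\beta^*$. By Lemma 1, (S.8) holds for every $\alpha\in(0,1)$, with $R=8B^2/k_n$.

*(i)* Let $M_4(h)=E(h'\xi)^4=\int Q_t(g-Q_tg)^4s_t\,d\Lambda_0$. By (S.2), (A4) and $|h'\xi|\le4B$, the quantity $M_4(h)$ is at most a constant times $\min\{\kappa_nD(h)^2,D(h)\}$ on $\mathcal H$. Lemmas 1 and 3 give
$$D(\hat h)\le4B\|U\|_\infty+(W_1+16B^2/k_n).$$
For $x,y\ge0$, we have $\min\{\kappa_n(x+y)^2,x+y\}\le4\kappa_nx^2+2y$. Hence, by (S.4),
$$EM_4(\hat h)=O(\kappa_nr+EW_1+1/k_n)=o(\psi_n).$$
Applying Lemma 3, then (S.3), and then Lemma 3 again, we obtain
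$$ED_n(\alpha\hat h)\le(1+\epsilon)^2(\alpha^2+\epsilon)ED_n(\hat h)+o(\psi_n).$$
Lemma 5, with $\epsilon\downarrow0$, gives $\limsup ED(\hat h)/\psi_n\le2/(1+\alpha)$. Let $\alpha\uparrow1$. Theorem 2 supplies the matching lower bound.

*(ii)* By (S.2), Lemma 5 applies with $\rho=\phi(-4B\alpha)/\phi(-4B)$. As $\alpha\uparrow1$,
$$\frac{2(1-\alpha)}{1-\rho}\to\frac{2\phi(-4B)}{4B(1-e^{-4B})}=\chi(2B).$$

*(iii)* Fix $\theta\in(0,1)$ and $\nu_0\in(0,\nu)$, and put $x_n=(2\nu_0\log p/n)^{1/2}$. Take $\beta^*=Be_1$, $C=\tau$, and independent covariates with values $\pm1$, of which $Z_2,\dots,Z_p$ are symmetric. Choose a constant baseline hazard so that a subject with $Z_1=-1$ fails by $\tau$ with probability $\nu_0$. Let $\nu_1$ be the corresponding probability for $Z_1=1$. Define $w=P(Z_1=1)$ by
$$2w\nu_1(1-e^{-2B})=\theta x_n.$$
Since $w\to0$, this model belongs to $\mathcal P_n$ for large $n$.

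The covariates remain independent under $Q_t$. With the convex function $f(u)=\mathcal E(ue_1)$, we therefore have
$$\mathcal E(\beta)=f(\beta_1)+EN(\tau)\sum_{j\ge2}\log\cosh\beta_j.$$
Here $Q_t(Z_1=1)=O(w)$ uniformly in $t$, and $\int Q_t(Z_1=1)s_t\,d\Lambda_0=w\nu_1$. A first-order expansion in $w$ gives
$$f(0)\sim w\nu_1\phi(-2B)=\theta\chi(B)Bx_n/2,\qquad f'(0)\sim-\theta x_n.$$

Write $U_j=n^{-1}\sum_iZ_{ij}\hat M_i$, where $\hat M_i=\delta_i-e^{BZ_{i1}}\hat\Lambda(X_i)$. Given the $\hat M_i$, the variables $U_2,\dots,U_p$ are independent weighted sums of symmetric signs. With probability tending to one, $S_\tau$ is bounded away from zero. On that event, the martingale $\hat\Lambda-\Lambda_0$ has predictable variation $O(1/n)$, so it tends to zero uniformly in probability. Thus $\max_i|\hat M_i|=O_p(1)$, and $n^{-1}\sum_i\hat M_i^2\to\nu_0$ in probability.

We now use Kolmogorov's exponential bounds (Stout (1974), Theorem 5.2.2). A sum of independent centered variables, bounded by $b$ and with total variance $v$, exceeds $y\sqrt v$ with probability $\exp[-\{1/2+o(1)\}y^2]$ whenever $y\to\infty$ and $yb/\sqrt v\to0$. For each fixed $c>0$, the conditional probability that $U_j>cx_n$ is therefore $p^{-c^2+o_p(1)}$. Since $n=p^{o(1)}$, both $\max_{j\ge2}|U_j|$ and the $n$th largest of $U_2,\dots,U_p$ equal $\{1+o_p(1)\}x_n$. Also, $U_1=O_p(n^{-1/2})=o_p(x_n)$.

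Let $\beta^\circ$ equal $B/n$ on these $n$ largest coordinates and zero elsewhere, and let $\hat u$ be the first coordinate of $\hat\beta_k$. Then
$$\mathcal E(\beta^\circ)=f(0)+O(1/n),\qquad U'(\beta^\circ-\hat\beta_k)\ge|\hat u|x_n-o_p(x_n).$$
By Theorem 1, $\mathcal E(\hat\beta_k)=O_p(x_n)$. Lemma 3 then shows that $D_n-D=o_p(x_n)$ at both $\hat h$ and $\beta^\circ-\beta^*$. Comparing $\hat\beta_k$ with $\beta^\circ$ through Lemma 1 and (S.1) gives
$$\mathcal E(\hat\beta_k)+|\hat u|x_n\le f(0)+o_p(x_n).$$
On the other hand, convexity gives $\mathcal E(\hat\beta_k)\ge f(\hat u)\ge f(0)-\{\theta+o(1)\}|\hat u|x_n$. Since $\theta<1$, we conclude that $\hat u=o_p(1)$ and $\mathcal E(\hat\beta_k)=f(0)+o_p(x_n)$. Apply Fatou's lemma, and let $\theta\uparrow1$ and $\nu_0\uparrow\nu$. ∎

### S6. Proof of Theorem 4

*Step 1: $E\Delta(\beta^*)=O(r^{3/4})$.* Put $A=4B$ and $m=\lceil r^{-1/4}\rceil$. Given $\|h\|_1\le2B$, let $\bar h_1,\bar h_2,\bar h_3$ be independent averages of $m$ independent vectors from $\{0,\pm2Be_1,\dots,\pm2Be_p\}$, each with mean $h$. The product $F=g_{\bar h_1}g_{\bar h_2}g_{\bar h_3}$ is bounded by $A^3$, and ranges over at most $(2p)^{6m}$ predictable functions. If $\bar E$ averages over this sampling, then
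$$\bar EF=g_h^3,\qquad \bar EF^2\le(g_h^2+A^2/m)^3\le4A^2g_h^4+4A^6/m^3.$$
Fix $\theta>0$ with $2A^3\theta\le1$ and $4A^2e^{2B}\theta\le c_0$, and put
$$\Xi_F=\frac1n\sum_i\int\{F(Z_i,t)-\hat Q_tF\}\,dN_i-\theta\int\hat Q_tF^2\,d\bar N.$$
Conditioning successively on the failures, and using $e^x\le1+x+x^2$ for $|x|\le1$, gives $Ee^{n\theta\Xi_F}\le1$. Hence $E\max_F\Xi_F\le6mr/\theta$. Since $\hat Q_t\le e^{2B}\hat Q_{0,t}$, averaging $\Xi_F$ under $\bar E$ yields
$$\Delta(\beta^*)\le\max_F\Xi_F+4\theta A^6/m^3,$$
which proves the claim.

*Step 2: the pilot.* Take $h=\tilde\beta-\beta^*$. The derivative in $\alpha$ of $\hat Q_{\beta^*+\alpha h,t}g_h^3$ is the covariance of $g_h^3$ and $g_h$ under that law. This covariance is half the mean of $(g_1^3-g_2^3)(g_1-g_2)\ge0$, where $g_1$ and $g_2$ are independent copies of $g_h$. On $\mathcal B$ we have $\hat Q_{\beta,t}\ge e^{-2B}\hat Q_{0,t}$, and also $\hat Q_{0,t}g_h=0$. The covariance is therefore at least $e^{-4B}\hat Q_{0,t}g_h^4$.

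Integrate over $\alpha\in[0,1]$ and against $d\bar N$. Because $\Psi$ is odd in $h$ and $\Delta(\tilde\beta)\le\Delta(\beta^*)$,
$$3c_0\|h\|_n^4\le\Psi(\beta^*,h)+\Psi(\tilde\beta,-h)\le2\Delta(\beta^*)+2c_0\|h\|_n^4.$$
Thus $E\|\tilde\beta-\beta^*\|_n^4=O(r^{3/4})$.

*Step 3: the corrected CGA.* Put $\check h=\check\beta_k-\beta^*$ and $\operatorname{pen}(\beta)=\omega\|\beta-\tilde\beta\|_n^4$. Lemma 1 applies to $l_n+\operatorname{pen}$ with $H=1+768B^2\omega$. By convexity, for $0\le\alpha\le1$,
$$\operatorname{pen}(\beta^*+\alpha\check h)\le\operatorname{pen}(\check\beta_k)+\operatorname{pen}(\beta^*).$$
Hence (S.8) holds for $\check h$ with $R=8HB^2/k+\operatorname{pen}(\beta^*)$, and
$$ER=O(\sqrt r/\omega+\omega r^{3/4})=o(\psi_n).$$
Comparing $\check\beta_k$ with $\beta^*$, and using $D_n\ge0$, gives $\operatorname{pen}(\check\beta_k)\le2B\|U\|_\infty+R$. Therefore $E\|\check\beta_k-\tilde\beta\|_n^4=O(\sqrt r/\omega)$. With Step 2 and the triangle inequality, this gives $E\|\check h\|_n^4=o(\psi_n)$.

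Finally, $\hat Q_t(g-\hat Q_tg)^4\le16e^{2B}\hat Q_{0,t}g_h^4$ for every $h$, so (S.3) implies
$$ED_n(\alpha\check h)\le(\alpha^2+\epsilon)ED_n(\check h)+o(\psi_n).$$
Apply Lemma 5, then let $\epsilon\downarrow0$ and $\alpha\uparrow1$. This proves $\limsup ED(\check h)/\psi_n\le1$. Since $\mathcal P_n^*\subseteq\mathcal P_n$, Theorem 2 gives the matching lower bound. ∎
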